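# Optimal Deadline-Miss Exponents for Closed Sensor-Actuator Loops with Long Actuation Times

Claude

*Autonomous unpublished manuscript*

*Abstract*—In a sensor-actuator network, each delivery starts an actuation, and the end of the actuation releases the next sample. The scheduler thus creates its own future traffic, and one missed deadline takes a loop out of service. We determine how fast the probability of such a loss can decay as deadlines grow. Channel failures are i.i.d., the load stays a fixed distance below capacity, the horizon is subexponential in the smallest deadline, and the controller may idle and stagger the starts of the loops. For a common deadline and arbitrary actuation times that are fixed in advance but unknown, a framed version of highest latency first attains the exponent of Poisson traffic. For known actuation times and arbitrary deadlines, a planned version attains the exponent of perfectly paced traffic. Both guarantees are uniform in the number of loops. For long actuation times, the first exponent is optimal in the worst case, and the second is optimal in every network whose loops have constant actuation times. In contrast, deadline-aware highest latency first with a fixed tie-breaking order can lose a loop with certainty at arbitrarily small load.

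*Index Terms*—Industrial Cyber-Physical System, Closed-Loop Scheduling, Packet Deadline, Latency, Large Deviations, Age of Information.

## I. INTRODUCTION

The age of a sample in a control loop has two parts. The time spent processing and executing the previous command is unavoidable. The remaining part, the latency, is set by the scheduler. Sinha and Roy [1] build their model of an industrial wireless sensor-actuator network on this distinction. A sensor sleeps while its actuator works and must be served before a deadline once it wakes. Otherwise its loop is lost permanently.

### A. Background and Motivation

An unreliable channel makes some risk of loss unavoidable. A designer needs to know how small this risk can be made, and by which policy.

The policy of [1], deadline-aware highest latency first (HLF-D), is analyzed there under the assumption that sensor activations do not depend on the policy. In a closed loop they do, since every delay shifts the next release of the same loop. Delays can therefore gather releases into bursts, which cause further delays. We show that this feedback can defeat HLF-D, and that a suitable policy can keep it from lowering the exponent of the loss probability.

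### B. Related Work

Paper [2] extends [1] to the restoration of broken loops. Average freshness over unreliable channels is studied in [3] and, with random updates, in [4]. Paper [5] treats delivery ratios under frame deadlines. Hard peak-age constraints and survival-time risk are the subjects of [6] and [7].

For open queues, whose input does not depend on the service, delay exponents are classical [8]. Sahai [9] finds the exponent of a paced stream on an erasure channel with feedback. Stolyar and Ramanan [10] prove that largest weighted delay first is optimal for unequal delay targets. These are the closest earlier results. Our exponents are the open-queue exponents, and our planned policy uses the rule of [10] with virtual time stamps, as in [11]. To our knowledge, it was not known that these exponents can be attained in closed loops with arbitrary actuation times.

An exponential server preserves Poisson traffic [12], which underlies the product-form theory of closed networks [13]. A slotted channel lacks this property. Lemma-II is an approximate substitute, inspired by time reversal and by the increase of entropy in queues [14]. Framing to control bursts is due to Golestani [15]. Floyd and Jacobson [16] observed that periodic sources can synchronize through their delays.

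Regular spacing on reliable channels is studied in [17] and [18]. Our plan is built with the repeated random-delay method of Leighton, Maggs and Rao [19].

### C. Contribution

The exponents below concern large deadlines, subexponential horizons and a load bounded away from capacity. This paper:

- Attains the Poisson exponent for a common deadline and every fixed, unknown sequence of actuation times. When actuation times are at least the square of the deadline, no policy without advance knowledge guarantees more (Theorem-I).
- Attains a closed-form exponent for known actuation times and unequal deadlines. It is optimal when each loop's actuation time is constant and at least a fixed multiple of the smallest deadline (Theorem-II).
- Shows that HLF-D with a fixed tie-breaking order can fail with certainty within a polynomial horizon, at vanishing load (Theorem-III).

### D. Outline of the paper

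Section II gives the model and Section III defines the exponents. Section IV presents the two policies and proves their optimality. Section V compares them with HLF-D, and Section VI concludes. Appendix A constructs the plan, and Appendix B lists the notation.

## II. SYSTEM MODEL

### A. Basic Modelling

There are $M$ sensor-actuator loops sharing one channel in slots $t=1,2,\dots$. Each slot is independently ON with probability $p\in(0,1)$, and $q=1-p$. The controller schedules at most one sample per slot without knowing the state of that slot. The sample is delivered if the slot is ON.

### B. Functionality

Delivery of sample $k$ of loop $i$ starts an actuation of $c_i(k)\ge0$ slots. Write $a_i(k)=c_i(k)+1$. The controller knows positive integers $a_i$ with $a_i(k)\ge a_i$ for all $k$.

The *actuation sequence* $(a_i(k))$ is otherwise arbitrary, but it is fixed before the run. An *informed* policy knows it in advance. A *blind* policy learns each $a_i(k)$ when that actuation ends.

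Policies may randomize and idle. Before the run they choose the start slot $r_i(1)$ of each loop. Some staggering is necessary, since a large network started all at once must miss a deadline.

### C. Age Evolution

If sample $k$ is released in slot $r_i(k)$ and delivered in slot $y_i(k)\ge r_i(k)$, then

$$r_i(k+1)=y_i(k)+a_i(k).\tag{1}$$

While the sample waits, its latency in slot $t$ is $t-r_i(k)$. Loop $i$ has relative deadline $d_i$, so the sample must be delivered by slot $r_i(k)+d_i-1$.

The conflict avoidance mechanism of [1] postpones some deadlines. We count any such postponement as a miss. When bounding the loss probability from above, we let late samples remain in the system. This changes nothing before the first miss.

## III. MATHEMATICAL FORMULATIONS

Let $P_T$ be the probability that some deadline is missed by slot $T$. Put

$$u_i=1/a_i,\qquad u=\sum_i u_i,\qquad A=\max_i a_i.$$

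We call $u$ the load. A policy is *prompt* if, with probability at least $1/2$, it starts all loops by slot $T/2$. The lower bounds concern prompt policies, because a loop that is never started is never lost.

Define

$$\psi(\beta)=-\ln(q+pe^{-\beta}),\qquad \beta\ge0.$$

This function is increasing, bounded and strictly concave, with $\psi(0)=0$ and $\psi'(0)=p$. For $0<v<p$, let $\beta_U(v)$ and $\beta_K(v)$ be the unique positive solutions of

$$\psi(\beta_U)=v(e^{\beta_U}-1),\qquad \psi(\beta_K)=v\beta_K.\tag{2}$$

The exponents for unknown and known actuation times are

$$\theta_U(v)=\psi(\beta_U(v)),\qquad \theta_K(v)=\psi(\beta_K(v)).$$

For unequal deadlines and $u<p$, order the loops so that $d_1\le\dots\le d_M$, and set

$$E=\min_{1\le m\le M}\ \theta_K\Big(\sum_{i\le m}u_i\Big)\,\frac{\sum_{i\le m}u_id_i}{\sum_{i\le m}u_i}.\tag{3}$$

For a common deadline $d$, this is $E=\theta_K(u)d$.

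We also use

$$H(x)=\sup_{\beta\ge0}\{\psi(\beta)-\beta x\}.$$

It equals $x\ln\frac xp+(1-x)\ln\frac{1-x}{q}$ on $[0,p]$ and vanishes for $x\ge p$. It is nonincreasing and uniformly continuous. The standard binomial bounds [20] are

$$\Pr\{\mathrm{Bin}(\tau,p)\le x\tau\}\le e^{-\tau H(x)},\qquad
\Pr\{\mathrm{Bin}(\tau,p)=j\}\ge\frac{e^{-\tau H(j/\tau)}}{\tau+1},\tag{4}$$

the second for integers $0\le j\le p\tau$.

## IV. OPTIMALITY OF SCHEDULING POLICIES

### A. Unknown Actuation Times

***Definition (Framed HLF, HLF-F):*** The parameters are integers $\ell$ and $\mu<\mu'$, and a real $\zeta>0$. Frame $b$ consists of slots $(b-1)\ell+1,\dots,b\ell$. Put

$$g_i(k)=\lceil a_i(k)/\ell\rceil+1,\qquad g_i=\lceil a_i/\ell\rceil+1.$$

1. Draw independent integers $\omega_i\ge1$ with $\Pr\{\omega_i>j\}=e^{-\zeta j/g_i}$. Start loop $i$ in the first slot of frame $\omega_i$. Its first sample is *due* in that frame.
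2. If sample $k$ is delivered in frame $b$, then sample $k+1$ is due in frame $b+g_i(k)$.
3. At the start of each frame, append the samples due in it to a waiting list, in uniformly random order.
4. The frame's *quota* is $\mu'$ if the list was empty and at most $\mu'$ samples were appended. Otherwise it is $\mu$. Transmit the head of the list in each slot, until the list is empty or the quota of deliveries is reached.

By (1), a sample due in frame $b$ has release slot $r$ with

$$(b-3)\ell<r\le(b-1)\ell+1.\tag{5}$$

It has therefore been released when it is appended, and the policy is blind.

For the analysis, regard $\omega_i$ as an *offset*, which increases by one whenever loop $i$ is left on the list at the end of a frame. Let $X_i(k)=\sum_{j<k}g_i(j)$. Induction on frames gives

$$\text{loop }i\text{ is on the list in frame }b\iff b-\omega_i\in\{X_i(1),X_i(2),\dots\},\tag{6}$$

with $\omega_i$ taken at the start of the frame. Let $\pi$ be the initial product law of $\omega=(\omega_i)$.

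A *period* runs from a frame that inherits an empty list to the first frame that ends with an empty list. The main step is to show that, at the start of a period, feedback has not made any offset vector much more likely than it was initially.

***Lemma-I:*** *Fix $0<\nu<p$. Let $\mu=\lfloor\nu\ell\rfloor$, $\mu'=\lfloor\sqrt{p\nu}\,\ell\rfloor$ and $\phi(m)=e^{-\mu}\mu^m/m!$. There is $c_0>0$ such that, for all large $\ell$,*

$$\Pr\{\mathrm{Bin}(\ell,p)=m\}\le e^{-c_0\ell}\phi(m)\quad(m\le\mu'),\qquad
\phi(n)\le e^{-c_0\ell}\phi(\mu)\quad(n>\mu').$$

**Proof:** Put $h_\nu(x)=x\ln(x/\nu)-x+\nu$. Stirling's formula gives

$$\ln\phi(m)=-\ell h_\nu(m/\ell)+O(\ln\ell)$$

uniformly for $0\le m\le\ell$. For $x\le p$ we have $H(x)\ge h_p(x)$, since $(1-x)\ln\frac{1-x}{q}\ge p-x$. For $x\le\sqrt{p\nu}$,

$$h_p(x)-h_\nu(x)\ge p-\nu-\sqrt{p\nu}\ln(p/\nu)>0,$$

because the logarithmic mean exceeds the geometric mean. With (4), this proves the first bound. The second follows because $\phi$ decreases beyond $\mu$ and $h_\nu(\sqrt{p\nu})>0=h_\nu(\nu)$. ∎

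***Lemma-II:*** *With these parameters, fix an integer $j_0$ and $\zeta\le c_0/(2j_0^2)$. Call a period long if it has more than $j_0$ frames. Let $f_b(\omega)$ be the probability that a period starts in frame $b$ with offsets $\omega$ and no earlier period is long. For $\ell$ sufficiently large in terms of $p,\nu,j_0$,*

$$f_b(\omega)\le e\,\pi(\omega)\qquad\text{for all }\omega\text{ and all }b\le e^{c_0\ell/3}.$$

**Proof:** Let $F_b$ be the supremum of $f_{b'}(\omega)/\pi(\omega)$ over all $\omega$ and $b'\le b$. Then $F_1=1$. We split $f_b(\omega)$ according to the length $j$ of the preceding period.

If $j=1$, no offset changes, so the contribution is at most $F_{b-1}\pi(\omega)$.

Let $2\le j\le j_0$. Fix the numbers $n_v$ of appended samples and $m_v$ of delivered samples in the frames $v=1,\dots,j$ of that period. Since $\sum n_v=\sum m_v\le j_0\ell$, there are at most $(j_0\ell+1)^{2j_0}$ choices. A *history* consists of the offsets at the start of the period and the ordered list in each of its frames.

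*Counting histories.* At most $\prod_v m_v!$ histories with these counts end in $\omega$. To see this, work backward from the final empty list. Suppose the offsets and the ordered leftover list at the end of frame $v$ are known. Undoing the increments gives the offsets at its start. Then (6) gives the set of loops on the list, and hence the set delivered. There are $m_v!$ orders for that set. Each determines the whole list, and removing its last $n_v$ entries gives the preceding leftover list.

*Probability of one history.* Given its initial offsets $\omega^0$, a history has probability $\prod_v Q_v/n_v!$. Here $Q_v$ is the probability of $m_v$ deliveries for the given list length and quota, so it depends only on the counts. There are at most $j_0^2\ell$ increments in the period, and therefore

$$\pi(\omega^0)\le e^{\zeta j_0^2\ell}\pi(\omega)\le e^{c_0\ell/2}\pi(\omega).$$

These counts thus contribute at most $F_{b-1}\pi(\omega)e^{c_0\ell/2}$ times

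$$\prod_{v=1}^j Q_v\frac{m_v!}{n_v!}=\prod_{v=1}^jQ_v\frac{\phi(n_v)}{\phi(m_v)},\tag{7}$$

where the equality uses $\sum n_v=\sum m_v$.

*Bounding (7).* In the last frame $n_j\le m_j\le\mu$. Since $\phi$ is nondecreasing up to its mode $\mu$, that factor is at most one. Every earlier frame leaves samples over, so one of two cases holds.

- The frame reaches quota $\mu$. Its factor is at most $\phi(n_v)/\phi(\mu)\le1$. If $v=1$, then $n_1>\mu'$, and the factor is at most $e^{-c_0\ell}$ by Lemma-I.
- The frame does not reach its quota. It then has exactly $m_v\le\mu'$ ON slots, and its factor is at most $e^{-c_0\ell}$ by Lemma-I.

Hence (7) is at most $e^{-c_0\ell}$. Summing over lengths and counts gives

$$F_b\le F_{b-1}\big(1+j_0(j_0\ell+1)^{2j_0}e^{-c_0\ell/2}\big)\le F_{b-1}(1+e^{-c_0\ell/3}).$$

Iteration completes the proof. ∎

***Lemma-III:*** *Fix a frame $b$. Let $S(j)$ count the pairs $(i,k)$ with $b\le\omega_i+X_i(k)<b+j$. If $\omega$ has law $\pi$, then for $\beta\ge0$,*

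$$\mathbb E\,e^{\beta S(j)}\le\exp\{(1+\zeta)\,u\,j\ell\,(e^\beta-1)\}.$$

**Proof:** The points $X_i(k)$ are at least $g_i$ apart, and the law of $\omega_i$ is decreasing. So loop $i$ contributes to a given frame with probability at most

$$\frac{1-e^{-\zeta/g_i}}{1-e^{-\zeta}}\le\frac{1+\zeta}{g_i}.$$

Write $j=ng_i+j'$ with $0\le j'<g_i$. Loop $i$ contributes at most $n$ plus a Bernoulli variable of mean at most $(1+\zeta)j'/g_i$. Since $\beta\le e^\beta-1$, its moment generating function is at most $\exp\{(1+\zeta)(j/g_i)(e^\beta-1)\}$. Multiply over the independent loops and use $1/g_i\le\ell u_i$. ∎

**Theorem-I (Optimality of HLF-F):** *Fix $0<\rho<p$ and $\eta\in(0,1)$. There are $c>0$ and $d_0$, depending only on $p,\rho,\eta$, such that the following holds for every network with a common deadline $d\ge d_0$.*

*(a) If $u\le\rho$, then HLF-F, with $\ell,\mu,\mu',\zeta$ depending only on $p,\rho,\eta,d$, satisfies*

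$$P_T\le T\,e^{-(1-\eta)\theta_U(\rho)d}$$

*for every actuation sequence and every $T\le e^{cd}$.*

*(b) If $u\ge\rho$, all $a_i\ge d^2$ and $T\ge10A^2$, then every prompt blind policy has*

$$P_T\ge e^{-(1+\eta)\theta_U(\rho)d}$$

*for some actuation sequence with $a_i\le a_i(k)\le a_i+d^{3/2}$.*

**Proof of (a):** Write $\theta=\theta_U(\rho)$, and choose constants in this order:

- $\beta<\beta_U(\rho)$ with $\psi(\beta)\ge(1-\eta/3)\theta$. Then $\gamma=\frac12[\psi(\beta)-\rho(e^\beta-1)]$ is positive.
- $\nu<p$ with $\beta\nu>\psi(\beta)$. This fixes $c_0$.
- $N=\lceil9/\eta\rceil$ and $j_0=\lceil N\theta/\gamma\rceil$.
- $\zeta\le c_0/(2j_0^2)$ with $\zeta\rho(e^\beta-1)\le\gamma$.

Let $\ell=\lfloor d/N\rfloor$, take $\mu,\mu'$ from Lemma-I, and put $c=c_0/(4N)$. For large $d$, Lemma-II covers all frames $b\le e^{cd}$.

Suppose a deadline is missed by slot $T$. Consider the first period that is long or contains a sample that misses its deadline. It starts in a frame $b\le T$. Let $Y_v$ count the ON slots in frame $b+v-1$, and define $S(j)$ from the offsets at frame $b$.

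Later increments only postpone samples, so at most $S(j)$ samples are appended in the first $j$ frames. A frame that leaves samples over delivers at least $\min(\mu,Y_v)$ samples. By (5), a sample that misses its deadline is left over in its due frame and in the next $N-3$ frames. All deliveries until then are of samples ahead of it. Therefore

$$\sum_{v=1}^{j+m}\min(\mu,Y_v)<S(j)\tag{8}$$

holds either with $m=N-3$ and some $j\le j_0$, or, if the period is long, with $m=0$ and $j=j_0$.

The $Y_v$ are independent of each other and of the past. For large $\ell$,

$$\mathbb E\,e^{-\beta\min(\mu,Y_v)}\le e^{-\beta\mu}+e^{-\ell\psi(\beta)}\le2e^{-\ell\psi(\beta)}.$$

Fix $b,j,m$. By Markov's inequality and Lemmas II and III, the probability that a period starts at $b$, no earlier period is long, and (8) holds is at most

$$e\,2^{j+m}\exp\{-j\ell\gamma-m\ell\psi(\beta)\}.$$

In both cases $j\gamma+m\psi(\beta)\ge(1-2\eta/3)N\theta$. Sum over $b\le T$ and the boundedly many pairs $(j,m)$. This proves (a) for large $d$.

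**Proof of (b):** Put $\beta=\beta_U(\rho)$, $\lambda=\rho e^\beta$ and $p'=\psi'(\beta)$. The function $\psi(x)-\rho(e^x-1)$ is strictly concave and vanishes at $0$ and $\beta$, so $p'<\lambda$. Set

$$\tau=\Big\lceil\frac{p'd}{\lambda-p'}\Big\rceil,\qquad j=\lfloor\lambda\tau\rfloor=p'(\tau+d)+O(1),\qquad W=\lfloor d^{3/2}\rfloor.$$

Choose the differences $a_i(k)-a_i$ independently and uniformly from $\{0,\dots,W-1\}$. It suffices to bound the average of $P_T$ over this choice.

Call $y_i(k)+a_i$ the *earliest release* of sample $k+1$. Let $V(t)$ count the samples whose earliest release lies in $(t+\tau-W,t]$. Since $a_i>W$, these samples are determined by the observations through slot $t-W$. None of their actuation times has affected those observations.

Suppose all loops start by $T/2$ and no deadline is missed by $T$. Successive earliest releases of loop $i$ are then at most $a_i+W+d=(1+o(1))a_i$ apart. Each is counted by $V(t)$ for $W-\tau$ values of $t$. The interval $I=(T/2,T-\tau-d]$ has at least $4A^2$ slots, so its ends affect only a fraction $O(1/A)$ of these counts. The average of $V$ over $I$ is therefore at least a deterministic integer $V_0=(1-o(1))\rho W$.

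Let $\sigma$ be the first $t\in I$ with $V(t)\ge V_0$. It exists with probability at least $1/2-P_T$. Condition on the observations through slot $\sigma-W$, and select $V_0$ of the samples counted. Each is released in $[\sigma,\sigma+\tau)$ independently with probability $\tau/W$. By Stirling's formula, exactly $j+1$ are released there with probability

$$\exp\{-\tau(\lambda\beta-\lambda+\rho)+o(d)\}.$$

Independently, by (4), the slots $[\sigma,\sigma+\tau+d)$ contain exactly $j$ ON slots with probability

$$\exp\{-(\tau+d)(\psi(\beta)-\beta p')+o(d)\}.$$

Together these events force a miss. By (2) and the choice of $\tau$, their joint probability is $\delta=e^{-\psi(\beta)d+o(d)}$. Thus $P_T\ge(1/2-P_T)\delta$, and so $P_T\ge\delta/4$. All error terms are uniform over the networks considered. ∎

When $u=\rho$ and the hypotheses of (b) hold, HLF-F is itself prompt for large $d$. Indeed $M\le A$, and each loop starts after $T/2$ with probability at most $e^{-2\zeta A}$. The two bounds then match whenever $\ln T=o(d)$.

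### B. Known Actuation Times

In this subsection $0<\rho<p$, $u\le\rho$, $d=d_1$ and $K=H(0)/H(\rho)$. The policy follows an evenly spread plan, supplied by the next lemma and constructed in Appendix A.

***Lemma-IV:*** *For every $\zeta\in(0,1)$ there is $C=C(\zeta)$ with the following property. Let $v=\sum_i1/a_i\le1$, and give each loop a finite sequence of integers $G_i(k)\ge a_i$. There are integers $x_i(k)$ with*

$$1\le x_i(1)\le a_i^2,\qquad G_i(k)\le x_i(k+1)-x_i(k)\le G_i(k)+2,$$

*such that any $\tau$ consecutive slots contain at most $(v+\zeta)\tau+C$ of these points, counted with multiplicity.*

***Definition (Planned HLF, HLF-P):*** The parameters are $\kappa,\zeta\in(0,1)$.

1. Let $w_i$ be the largest number $d(1+\kappa)^j$, with $j\ge0$ an integer, that does not exceed $\min(d_i,Kd)$. Loops with equal $w_i$ form a class. There are at most $J=1+\lfloor\log_{1+\kappa}K\rfloor$ classes.
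2. Apply Lemma-IV to each class, with $G_i(k)=a_i(k)+\lceil\kappa w_i\rceil$ for $k\le T$. Start loop $i$ in slot $x_i(1)$.
3. In slot $t$, consider the released, undelivered samples with $x_i(k)\le t$. Transmit one with the largest *index* $(t-x_i(k))/w_i$. Idle if there is none.

***Lemma-V:*** *Let $D(\tau)=\sum_iu_i(\tau-d_i)^+$. Then*

$$E=\min_{\tau\ge d}\ \tau H(D(\tau)/\tau),$$

*and the minimum is attained at a real $\tau^*\in[d,Kd]$. Also $H(\rho)d\le E\le H(0)d$.*

**Proof:** For a prefix $S=\{1,\dots,m\}$, write $v=\sum_Su_i$, $B=\sum_Su_id_i$ and $\beta=\beta_K(v)$. Its term in (3) is $\beta B$.

Given $\tau\ge d$, take $S=\{i:d_i\le\tau\}$. Then $D(\tau)=v\tau-B$, and

$$\tau H(D(\tau)/\tau)\ge\tau\psi(\beta)-\beta(v\tau-B)=\beta B\ge E.$$

Conversely, take a minimizing prefix. Put $p'=\psi'(\beta)<v$ and $\tau^*=B/(v-p')\ge d$. Then $D(\tau^*)\ge v\tau^*-B=p'\tau^*$, and $\tau^*H(p')=\beta B=E$. This proves the formula.

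Taking $\tau=d$ gives $E\le H(0)d$. Since $D(\tau)\le\rho\tau$, we have $E\ge\tau^*H(\rho)$, which gives the remaining bounds. ∎

**Theorem-II (Optimality of HLF-P):** *Fix $0<\rho<p$ and $\eta\in(0,1)$. There is $d_0=d_0(p,\rho,\eta)$ such that the following holds for every network with $u\le\rho$ and all deadlines at least $d_0$.*

*(a) HLF-P, with $\kappa,\zeta$ depending only on $p,\rho,\eta$, satisfies*

$$P_T\le T\,e^{-(1-\eta)E}$$

*for every actuation sequence and every $T$. It starts all loops by slot $A^2$.*

*(b) If $a_i(k)=a_i\ge Kd_1$ for all $i,k$, and $T\ge10A^2$, then every prompt policy, including every informed one, has*

$$P_T\ge e^{-(1+\eta)E}.$$

**Proof of (a):** Put $\kappa=\eta/5$, $E'=E/(1+\kappa)$ and $f(h)=\sum_iu_i(1-hw_i)^+$. Implicit constants below depend only on $p,\rho,\eta$. First,

$$H(f(h))\ge hE'\qquad(0\le h\le1/d).\tag{9}$$

For $h>0$, put $\tau=(1+\kappa)/h$, so that $hE'=E/\tau$. If $\tau\ge Kd$, then $H(f(h))\ge H(\rho)\ge E/\tau$. Otherwise $hw_i\ge\min(d_i,Kd)/\tau$ gives $f(h)\le D(\tau)/\tau$, and Lemma-V applies.

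Let $\rho'=(\rho+p)/2$ and $\rho''=(3\rho+p)/4$. Choose an integer $R$ with

$$\rho''(R+K)<\rho'R,\qquad (R-1)H(\rho')\ge H(0).$$

Put $N=\lceil4R/\kappa\rceil$. Choose $\zeta$ so that $\rho+J\zeta\le\rho''$ and

$$H(x+2J\zeta)\ge H(x)-\frac{\kappa H(\rho)}{16R}\qquad(x\ge0).\tag{10}$$

A sample is *outstanding* in slot $t$ if its planned slot is at most $t$ and it was not delivered before $t$. It need not have been released. Let $Z_t$ be the largest index of an outstanding sample, or zero if there is none. Then $Z_{t+1}\le Z_t+1/d$. Call slot $t$ *regular* if a released outstanding sample attains $Z_t$. Slot $0$ is irregular, with $Z_0=0$.

We prove by induction on $t$ that, for all $z$,

$$\Pr\{Z_t\ge z,\ \max_{v\le t}Z_v\le1\}\le e^{-E'(z-\kappa)}.\tag{11}$$

The case $t=0$ is immediate, and we may assume $z\le1$. On the event in (11), let $s\le t$ be the last irregular slot.

*Step 1: $t-s>Rd$.* Each ON slot in $(t-Rd,t)$ delivers a different sample planned in $[t-(R+K)d,t]$. By Lemma-IV there are at most $\rho'(Rd-1)$ such samples for large $d$. By (4), this case has probability at most $e^{-H(0)d}\le e^{-E'}$.

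*Step 2: $t-s\le Rd$.* For $0\le m\le N$, let $h_m=m/(Nd)$, and let $s_m$ be the last minimizer of $Z_v-h_mv$ over the slots $v\in[s,t]$. Then $s\le s_0\le\dots\le s_N=t$. Put $\tau_m=s_{m+1}-s_m$. Minimality gives $Z_{s_0}\le Z_s$ and $Z_{s_{m+1}}-Z_{s_m}\le h_{m+1}\tau_m$. Hence

$$\sum_{m<N}h_m\tau_m\ge z-Z_s-\kappa/4.\tag{12}$$

Consider a sample of weight $w$ and planned slot $x$, delivered in a slot $v\in(s_m,s_{m+1})$. It was undelivered at $s_m$, so $x\ge s_m-wZ_{s_m}$. Since $v$ is regular,

$$x=v-wZ_v\le s_m-wZ_{s_m}+(v-s_m)(1-h_mw).$$

Thus $x$ lies in an interval of length $\tau_m(1-h_mw)^+$ that is the same for its whole class. By Lemma-IV, for a constant $C'$,

$$\#\{\text{ON slots in }[s_m,s_{m+1})\}\le\tau_m(f(h_m)+J\zeta)+C'\qquad(m<N).\tag{13}$$

For fixed $s_0,\dots,s_N$, these conditions concern disjoint sets of slots. By (4) and (10), ignoring intervals shorter than $C'/(J\zeta)$, their joint probability is at most

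$$\exp\Big\{-\sum_m\tau_mH(f(h_m))+\frac{\kappa H(\rho)d}{16}+O(1)\Big\}.$$

The last two terms total at most $\kappa E'/4$ for large $d$. Now fix $s$ and a value $z'$ in place of $Z_s$. By (9), the probability that some choice of $s_0,\dots,s_N$ satisfies (12) and (13) is at most

$$(Rd+1)^N e^{-E'(z-z'-\kappa/2)}.\tag{14}$$

This event depends only on the channel from slot $s$ onward.

*Step 3: the level at slot $s$.* Either $Z_s=0$, or $Z_s$ is the index of an outstanding sample $(i,k)$ that has not been released. In the second case $k\ge2$ and $x_i(k)\in[s-Kd,s]$, so there are $O(d)$ candidates.

Fix a candidate. Its index $z'=(s-x_i(k))/w_i$ is deterministic. By (1), its predecessor was still outstanding in slot $s'=s-a_i(k-1)<t$. The padding in the plan makes the predecessor's index there at least $z'+\kappa$. By induction, the event

$$\{Z_{s'}\ge z'+\kappa,\ \max_{v\le s'}Z_v\le1\}$$

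has probability at most $e^{-E'z'}$. It depends only on slots before $s$, so it is independent of the event in (14).

Summing over $s$ and the candidates bounds the left side of (11) by

$$e^{-E'}+O(d^{N+2})\,e^{-E'(z-\kappa/2)}.$$

Since $E'\ge H(\rho)d/2$, this proves (11) for large $d$, uniformly in $t$.

*Step 4: deadlines.* No sample is delivered before its planned slot, so $r_i(k)\ge x_i(k)-\kappa w_i-3$. For large $d$, a miss by slot $T$ therefore forces $Z_t\ge1-2\kappa$ for some $t\le T+1$. At the first such $t$ we have $\max_{v\le t}Z_v\le1$. By (11),

$$P_T\le(T+1)e^{-E'(1-3\kappa)}\le Te^{-(1-\eta)E}.$$

**Proof of (b):** Let $\tau=\lfloor\tau^*\rfloor$, so that $d\le\tau\le a_i$ for all $i$. Let $V(t)$ count the loops whose next undelivered sample must be delivered by slot $t+\tau-1$. This number is known at the start of slot $t$.

Consider a loop with $d_i\le\tau$ and consecutive deliveries $y<y'$. It is counted in every slot of $(y,y']$ except the first $a_i+d_i-\tau-1$. Since $y'-y\ge a_i$, it is counted in at least a fraction $u_i(\tau-d_i)$ of that cycle.

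Suppose all loops start by $T/2$ and no deadline is missed by $T$. The interval $I=(T/2,T-\tau]$ has at least $4A^2$ slots. For each such loop, all but at most $4A$ of them lie in complete cycles inside $I$. The average of $V$ over $I$ is thus at least $D(\tau)(1-1/A)\ge D(\tau)-1$. Also $V(t)\ge1$ whenever loop 1 is delivered. So some $t\in I$ satisfies

$$V(t)>j:=\max\{0,\lceil D(\tau)\rceil-2\}.$$

The first such slot is a stopping time, and it exists with probability at least $1/2-P_T$. A miss follows if the $\tau$ slots starting there contain exactly $j$ ON slots. By (4), Lemma-V and the uniform continuity of $H$, this has probability $\delta\ge e^{-E-o(d)}$. As before, $P_T\ge\delta/4$. The claim follows from $E\ge H(\rho)d$. ∎

## V. RESULTS AND DISCUSSION

With a common deadline, a critical sample has the highest latency. Until the first miss, HLF-D therefore serves samples in order of release. Paper [1] permits arbitrary tie-breaking. If ties follow a fixed order, slow loops can hold back faster ones indefinitely.

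**Theorem-III (Failure of HLF-D):** *Let all loops have deadline $d$, and let $a>d$. Suppose the network contains loops $0,1,\dots,d$ with $a_i(k)=a-i$, and that ties among them favor the smaller label. If these loops have started by slot $t_0$, then HLF-D misses a deadline by slot $t_0+3da^2$, for every channel realization.*

**Proof:** Suppose it does not. After $t_0$, each of these loops is then delivered at least once in any $a+d$ consecutive slots. Choose delivery slots $y_0<y_1<\dots<y_d$ of the respective loops with $y_0\le t_0+a+d$ and $y_d-y_0\le n:=d(a+d)$.

If loop $i-1$ is delivered at $y$ and loop $i$ at $y'>y$, their next releases satisfy

$$y+a-i+1\le y'+a-i.$$

So loop $i-1$ is again delivered first, and the order persists through every cycle.

A cycle of loop $0$ takes at least $a$ slots. A cycle of loop $d$ takes at most $(a-d)+(d-1)=a-1$ slots. After $n$ cycles, loop $d$ is therefore delivered by slot

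$$y_d+n(a-1)\le y_0+na,$$

which is no later than loop $0$. This contradicts the order. Finally, $y_d+n(a-1)\le t_0+(a+d)(da+1)\le t_0+3da^2$, so the contradiction occurs within the stated time. ∎

Take only these loops, with $a=d^2+d$. The load tends to zero, yet HLF-D fails with certainty within $O(d^5)$ slots of start-up. On the same network, HLF-F and HLF-P have exponentially small loss probability over any polynomial horizon. The theorem of [1] is a different statement, about utility under policy-independent activations.

Table I evaluates (2) at the channel reliability used in [1].

**TABLE I. Exponents per slot of deadline for $p=0.8$**

| Load $u$ | Unknown actuation times, $\theta_U$ | Known actuation times, $\theta_K$ |
|---|---|---|
| 0.2 | 1.14 | 1.61 |
| 0.4 | 0.72 | 1.52 |
| 0.6 | 0.35 | 1.14 |
| 0.7 | 0.17 | 0.73 |

Expanding (2) as $u\uparrow p$ gives

$$\theta_U(u)\sim\frac{2(p-u)}{1+q},\qquad \theta_K(u)\sim\frac{2(p-u)}{q}.$$

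Near capacity, knowing the actuation times thus multiplies the exponent by about $(1+q)/q$, which is six when $p=0.8$. These are large-deadline exponents, and the thresholds $d_0$ in our proofs are not optimized.

## VI. CONCLUSION

Feedback from deliveries to releases can make a greedy policy fail at negligible load. With idling and staggered starts, closed loops can nevertheless match open queues over subexponential horizons. They attain the Poisson exponent for unknown actuation times and a common deadline, and the paced exponent for known actuation times and arbitrary deadlines. Theorems I and II show that these exponents are optimal for long actuation times, under the conditions stated there. We have not determined the optimum for short actuation times, or for blind policies with unequal deadlines or horizons beyond $e^{cd}$.

## APPENDIX A
## CONSTRUCTION OF THE PLAN

We use the symmetric local lemma [21]. If each of finitely many events has probability at most $P$ and is mutually independent of all but at most $\Delta$ others, and $eP(\Delta+1)\le1$, then with positive probability none occurs.

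**Proof of Lemma-IV:** For $m\ge3$, put

$$S_m=\{i:a_i>2^m/m^2\},\qquad v_m=\sum_{i\in S_m}1/a_i,\qquad \epsilon_m=\sum_{j\ge m}2/j^2.$$

The sets $S_m$ decrease with $m$. Fix a sufficiently large $m_0$ with $\epsilon_{m_0}+m_0^{-2}\le\zeta$.

Start with $x_i(1)=1$ and gaps $G_i(k)+1$. For decreasing $m\ge m_0$, we establish:

$(\mathcal P_m)$ Any $2^m$ consecutive slots contain at most $(v_m+\epsilon_m)2^m$ points of loops in $S_m$.

This holds when $S_m$ is empty. Stage $m$ will change gap $k$ by at most one, and only if $k\equiv2^m\pmod{2^{m+1}}$. Each gap is therefore changed at most once, and stays in $[G_i(k),G_i(k)+2]$.

Assume $(\mathcal P_{m+1})$ and let $L=2^{m+1}$. A loop outside $S_{m+1}$ has at most $L/a_i+1\le(1+m^{-2})L/a_i$ points in $L$ consecutive slots. So any $L$ consecutive slots contain at most $\bar vL$ points of $S_m$, where

$$\bar v=v_m+\epsilon_{m+1}+m^{-2}\le2.$$

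For each loop in $S_m$, independently draw uniform elements $U_0,U_1,\dots$ of $\mathbb Z_{2L}$. Using representatives in $\{0,\dots,2L-1\}$, define

$$\chi(2Lb+j)=U_b+\min\{j,\ (U_{b+1}-U_b)\bmod 2L\}\pmod{2L},\qquad 0\le j<2L.$$

Successive values differ by at most one on the cycle. Each is uniform, since $U_{b+1}-U_b$ is independent of $U_b$. Add to point $k$ the displacement

$$\min\{\chi,\,2L-1-\chi\},\qquad\text{where }\chi=\chi\big(\lfloor(k-1+2^m)/L\rfloor\big).$$

This displacement is uniform on $\{0,\dots,L-1\}$ and changes the gaps only as promised.

The expected number of points of $S_m$ in any one slot is now at most $\bar v$. In a window of $2^m$ slots, the loops contribute independently, each at most $m^2+1$ points. By Bernstein's inequality, the count exceeds $(\bar v+m^{-2})2^m=(v_m+\epsilon_m)2^m$ with probability at most $\exp(-c_12^m/m^6)$, for an absolute $c_1>0$.

At most $4L$ points can reach a given window, and each depends on at most two variables $U_b$. Each variable affects at most $4L^2$ points, and each point can reach at most $2L$ windows. Thus $\Delta\le64L^4$. For $m\ge m_0$, the local lemma gives displacements satisfying $(\mathcal P_m)$.

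At the end, each loop outside $S_{m_0}$ has at most $(1+m_0^{-2})2^{m_0}/a_i$ points in a window of $2^{m_0}$ slots. Every such window therefore contains at most $(v+\zeta)2^{m_0}$ points in total. Covering an arbitrary interval by these windows gives the claim with $C=2^{m_0+1}$.

Loop $i$ moves only at stages with $2^m<a_im^2$. We may assume $m^2\le2^{m/2}/2$ for $m\ge m_0$, so these stages satisfy $2^{m+2}<a_i^2$. Its total displacement is less than $a_i^2$, and hence $x_i(1)\le a_i^2$. ∎

## APPENDIX B
## LIST OF PARAMETERS

| Notation | Description |
|---|---|
| $p,\ q$ | ON and OFF probabilities of a slot |
| $a_i(k),\ a_i$ | Actuation time plus one, and its known lower bound |
| $u,\ A$ | Load $\sum_i1/a_i$, and $\max_i a_i$ |
| $d_i$ | Relative deadline of loop $i$ |
| $r_i(k),\ y_i(k),\ x_i(k)$ | Release, delivery and planned slots |
| $P_T$ | Probability of a miss by slot $T$ |
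| $\theta_U,\ \theta_K,\ E$ | Exponents defined through (2) and (3) |
| $\ell,\ \mu,\ \mu',\ \omega_i$ | Frame length, quotas and offsets of HLF-F |
| $w_i,\ Z_t$ | Weights and largest index of HLF-P |

## REFERENCES

[1] D. Sinha and R. Roy, "Deadline-aware scheduling for maximizing information freshness in industrial cyber-physical system," arXiv:1912.11310, 2019.

[2] D. Sinha and R. Roy, "Optimal scheduling for maximizing information freshness & system performance in industrial cyber-physical systems," arXiv:2001.04218, 2020.

[3] I. Kadota, A. Sinha, E. Uysal-Biyikoglu, R. Singh and E. Modiano, "Scheduling policies for minimizing age of information in broadcast wireless networks," *IEEE/ACM Trans. Netw.*, 2018.

[4] H. Tang, J. Wang, Z. Tang and J. Song, "Scheduling to minimize age of synchronization in wireless broadcast networks with random updates," arXiv:1907.07380, 2019.

[5] I.-H. Hou, V. Borkar and P. R. Kumar, "A theory of QoS for wireless," *Proc. IEEE INFOCOM*, 2009.

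[6] W. Zhang and W. Mo, "Real-time hard peak age-of-information safety with no-regret learning," arXiv:2607.27626, 2026.

[7] R. Zheng, Z. Xu, P. Hofmann and F. H. P. Fitzek, "Survival-time risk beyond low-order channel models: Identifiability and scheduling," arXiv:2611.03871, 2026.

[8] P. W. Glynn and W. Whitt, "Logarithmic asymptotics for steady-state tail probabilities in a single-server queue," *J. Appl. Probab.*, 1994.

[9] A. Sahai, "Why do block length and delay behave differently if feedback is present?" *IEEE Trans. Inf. Theory*, 2008.

[10] A. L. Stolyar and K. Ramanan, "Largest weighted delay first scheduling: Large deviations and optimality," *Ann. Appl. Probab.*, 2001.

[11] L. Zhang, "VirtualClock: A new traffic control algorithm for packet switching networks," *Proc. ACM SIGCOMM*, 1990.

[12] P. J. Burke, "The output of a queuing system," *Oper. Res.*, 1956.

[13] F. P. Kelly, *Reversibility and Stochastic Networks*. Wiley, 1979.

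[14] B. Prabhakar and R. Gallager, "Entropy and the timing capacity of discrete queues," *IEEE Trans. Inf. Theory*, 2003.

[15] S. J. Golestani, "A framing strategy for congestion management," *IEEE J. Sel. Areas Commun.*, 1991.

[16] S. Floyd and V. Jacobson, "The synchronization of periodic routing messages," *IEEE/ACM Trans. Netw.*, 1994.

[17] A. Kawamura, "Proof of the density threshold conjecture for pinwheel scheduling," arXiv:2606.27104, 2026.

[18] D. Kempe, L. J. Schulman and O. Tamuz, "Quasi-regular sequences and optimal schedules for security games," arXiv:1611.07169, 2016.

[19] F. T. Leighton, B. M. Maggs and S. B. Rao, "Packet routing and job-shop scheduling in O(congestion + dilation) steps," *Combinatorica*, 1994.

[20] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[21] N. Alon and J. H. Spencer, *The Probabilistic Method*, 4th ed. Wiley, 2016.
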